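# Kernel truncation without separation on compact manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Truncated spectral kernels are known to be unisolvent once the bandwidth exceeds a multiple of the reciprocal separation distance of the nodes. We ask whether the number of nodes can take the place of their separation. On every closed manifold with a Lipschitz Riemannian metric, we show that the eigenfunctions of frequency at most $CN$ interpolate arbitrary data at any $N$ distinct points. More generally, bandwidth $Ck/r$ suffices if no ball of radius $r$ contains more than $k$ nodes. Both orders are attained on flat tori. Under Gaussian heat kernel bounds alone, the separation distance is needed even for two nodes. The main tool is a Carleman weight with a pole at every node, whose growth is linear in the number of poles however they cluster.

**Keywords** Truncated kernels · Unisolvency · Clustered nodes · Carleman estimates

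**Mathematics Subject Classification** 41A05 · 41A17 · 35B60 · 58J50

## 1 Introduction

We study how many eigenfunctions a truncated kernel must retain in order to interpolate at given nodes. Let $(M,\rho,\mu)$ be a compact doubling metric measure space, and let $\mathcal D\ge0$ be a self-adjoint operator whose Markovian heat kernel obeys Gaussian and Hölder bounds. Choose an orthonormal basis with $\mathcal De_i=\lambda_i^2e_i$, and put $\Sigma_R=\operatorname{span}\{e_i:\lambda_i\le R\}$. Griebel, Rieger and Zwicknagl [5] identified the reproducing kernel of the Besov space $\mathcal B^\sigma_{2,2}(M;\mathcal D)$ and analyzed its truncation

$$K^{(\sigma,L)}(x,x')=\sum_i w_\sigma(\lambda_i)\,\phi(b^{-L}\lambda_i)\,e_i(x)e_i(x').\tag{1}$$

Here $b>1$, $w_\sigma(u)\asymp(1+u)^{-2\sigma}$, and $\mathbf 1_{[0,1]}\le\phi\le\mathbf 1_{[0,b]}$. For nodes $X=\{x_1,\dots,x_N\}$ with separation distance $q_X=\min_{j\ne l}\rho(x_j,x_l)$, they show that interpolation is possible if

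$$b^L\ge C/q_X,\tag{2}$$

see [5, Theorem 7]. Conditions of this type also appear in [12] and [14, Proposition 2]. A single close pair of nodes makes (2) arbitrarily expensive. Can $L$ instead be chosen from $N$ alone, before the nodes are known?

Call $X$ *$(k,r)$-sparse*, where $0<r\le\operatorname{diam}M$, if every open ball of radius $r$ contains at most $k$ nodes. Our main result, Theorem 2, states that on a closed Riemannian manifold (2) can be replaced by

$$b^L\ge Ck/r.\tag{3}$$

The choice $k=1$ recovers (2). The choice $k=N$ shows that **$\Sigma_{CN}$ interpolates arbitrary data at any $N$ distinct points**. Equivalently, a nonzero signed measure with $N$ atoms has a nonzero Fourier coefficient of frequency at most $CN$. We also bound the smallest eigenvalue of the interpolation matrix, show that the order in (3) is optimal, and show that (3) fails in the full generality of [5].

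On spheres and tori, bandwidth of order $N$ suffices because one can multiply band-limited functions that each vanish at one node. This algebraic structure also underlies Prony's method [9], the Turán–Nazarov inequality [13], and the bounds for Fourier matrices with clustered nodes [1]. On an interval one can use Sturm's theorem [2]. For a general metric, products of eigenfunctions need not be band-limited. The case $N=2$ is then covered by embedding theorems such as [15], but we know of no earlier explicit bound in terms of $N$ in dimension $d\ge2$, even for general analytic metrics.

We derive (3) from the doubling inequality

$$\|e^{-s\sqrt{\mathcal D}}\nu\|\le(t/s)^{Ck}\,\|e^{-t\sqrt{\mathcal D}}\nu\|,\qquad 0<s\le t\le r,\tag{4}$$

for measures $\nu$ carried by $X$. The proof uses Carleman's method under Hörmander's pseudoconvexity condition [7], on the cylinder over $M$ as in Lebeau and Robbiano [11]. Weights with many logarithmic singularities were used on surfaces by Donnelly and Fefferman [3], and convexification at selected scales by Koch and Tataru [8]. Our starting point is that $\sum_j\log|y-y_j|$ is subharmonic on every two-plane, in any dimension; see [6] for this notion. This sum has critical points and need not be strictly pseudoconvex. The new step is to repair both defects, at all the scales where it matters, at a bounded cost per node.

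Section 2 contains the setting and a Carleman inequality. The weight is constructed in Section 3, and (4) is proved in Section 4. Section 5 treats truncated kernels and sharpness.

## 2 Notation and auxiliary results

### 2.1 The setting

Let $M$ be a closed connected smooth $d$-manifold with a Lipschitz Riemannian metric $g$ and distance $\rho$. Let $\mu=e^V\mathrm{vol}_g$ with $V$ Lipschitz, and let $\mathcal D$ be the operator associated with $\int|\nabla f|^2d\mu$. For $0<t\le1$, its heat kernel satisfies [17]

$$p_t(x,x')\le Ct^{-d/2}e^{-c\rho(x,x')^2/t},\qquad p_t(x,x)\ge ct^{-d/2}.\tag{5}$$

We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $\Pi_R$ for the projection onto $\Sigma_R$, and $d_{jl}=\rho(x_j,x_l)$. Functions of $\mathcal D$ act on $\nu=\sum a_j\delta_{x_j}$, $a\in\mathbb R^N$, through the coefficients $\nu(e_i)$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ are independent of $X$, $N$, $k$ and $r$.

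### 2.2 Rescaling

Until the end of Section 3, $X$ is $(k,r)$-sparse with $r\le r_0$, where $r_0$ is a small constant. Fix a finite atlas and a smooth torsion-free connection $\nabla^0$. Replace $g$ by $(4/r)^2g$ and multiply all coordinates by $4/r$. Then $X$ is $(k,4)$-sparse, and every ball of radius $10$ lies well inside a chart. The matrix of $g$ remains uniformly elliptic, and the first derivatives of $g$ and $V$ are $O(r)$.

Give $\Omega=M\times[0,7)$ the metric $\bar g=g+dt^2$ and the measure $d\mu\,dt$. Put $y_j=(x_j,0)$ and $\Omega^*=\Omega\setminus\{y_1,\dots,y_N\}$. We write $\partial^i$ for coordinate derivatives of order $i$, and $\nabla^2$ for the Hessian of $\bar g$, which is defined almost everywhere. Set

$$\Delta=\partial_t^2-\mathcal D,\qquad \Delta'=\partial_t^2+\operatorname{tr}_g(\nabla^0)^2,\qquad G[\psi]=|\nabla\psi|\,\Big|\nabla\frac{\Delta'\psi}{|\nabla\psi|^2}\Big|.$$

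The operator $\Delta'$ has Lipschitz coefficients, and $|\Delta u-\Delta'u|\lesssim r|\nabla u|$.

For each $j$ choose a chart containing $B(x_j,10)$. In this chart let $D_j(x)=g_{x_j}(x-x_j,x-x_j)$ on $B(x_j,5)$, and put $D_j=\rho(\cdot,x_j)^2$ elsewhere. In any other chart, on $B(x_j,5)$,

$$\partial^i\big(D_j(x)-g_{x_j}(x-x_j,x-x_j)\big)=O(r|x-x_j|^{3-i}),\qquad 0\le i\le3.\tag{6}$$

For $s\ge0$ define $\varrho_{j,s}=(D_j+(t+s)^2)^{1/2}$ and $\varrho_j=\varrho_{j,0}$. Where $\varrho_j\le2$, we have

$$\nabla^2(\varrho_{j,s}^2/2)=\bar g+O(r\varrho_j),\qquad|\nabla\varrho_{j,s}|^2=1+O(r\varrho_j).\tag{7}$$

Also, $\varrho_j$ is the distance to $y_j$ up to a factor $1+O(r)$. We therefore use freely that

$$\varrho_l\le1.01(\varrho_j+d_{jl}),\qquad d_{jl}\le1.01(\varrho_j+\varrho_l),$$

and that at each point at most $k$ indices satisfy $\varrho_j\le3.5$.

### 2.3 A Carleman inequality

The following form of the commutator argument is useful because its main error term, $G[\varphi]$, vanishes for Euclidean weights $c\log|y|$.

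**Lemma 1** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\varphi$ and $K>0$ be smooth on $\Omega^*$ with $\partial_t\varphi>0$. Put $p=\nabla\varphi$ and $\mathbf n=p/|p|$. Suppose that, almost everywhere,*

(i) *$\nabla^2\varphi(\mathbf n,\mathbf n)+\nabla^2\varphi(\xi,\xi)\ge K$ for all unit vectors $\xi\perp\mathbf n$;*

(ii) *$K+|\Delta'\varphi|\le\varepsilon|p|^2$ and $|\nabla\log(K/|p|^2)|\le\varepsilon|p|$;*

(iii) *$G[\varphi]+|\Delta\varphi-\Delta'\varphi|\le\varepsilon K$.*

*Then every $u\in H^2$ with compact support in $\Omega^*$ and $u|_{t=0}=0$ satisfies*

$$\int Ke^{2\varphi}u^2\le C\int|p|^{-2}e^{2\varphi}(\Delta u)^2.$$

*Proof* Put $v=e^\varphi u$, $H=\nabla^2\varphi$, $\theta=\Delta\varphi-\Delta'\varphi$, $Z=p/|p|^2$ and $\alpha=\Delta'\varphi/(2|p|^2)$. Define

$$Sv=\Delta v+|p|^2v,\qquad Av=2|p|^2(Zv+\alpha v),\qquad w=Sv-Av=e^\varphi\Delta u+\theta v.$$

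Split $\nabla v=\xi+v_{\mathbf n}\mathbf n$ with $\xi\perp\mathbf n$. With the divergence taken relative to $d\mu\,dt$,

$$\langle\nabla_{\nabla v}Z,\nabla v\rangle=\frac{H(\xi,\xi)-H(\mathbf n,\mathbf n)v_{\mathbf n}^2}{|p|^2},\qquad\frac12\operatorname{div}Z=\alpha+\frac{\theta/2-H(\mathbf n,\mathbf n)}{|p|^2}.$$

Moreover, $\int vAv=-\int\theta v^2$. Integration by parts thus gives

$$\begin{aligned}\int\frac{Sv\,Av}{2|p|^2}={}&-\int\frac{H(\xi,\xi)+H(\mathbf n,\mathbf n)|\xi|^2}{|p|^2}-\int v\langle\nabla\alpha,\nabla v\rangle\\&+\frac12\int\theta\Big(\frac{|\nabla v|^2}{|p|^2}-v^2\Big)-\frac12\int_{t=0}\frac{\partial_t\varphi}{|p|^2}(\partial_tv)^2.\end{aligned}$$

Let

$$I_0=\int Kv^2,\quad I_1=\int\frac{K|\nabla v|^2}{|p|^2},\quad I_A=\int\frac{(Av)^2}{|p|^2},\quad I_w=\int\frac{w^2}{|p|^2}.$$

The left side of the identity is at least $(I_A-I_w)/4$, and the boundary term is nonpositive. Since $2|p|v_{\mathbf n}=Av-v\Delta'\varphi$, condition (ii) gives $\int Kv_{\mathbf n}^2/|p|^2\le\varepsilon(I_A+I_0)$. By (i) and (iii),

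$$\tfrac14I_A+I_1\le\tfrac14I_w+C\varepsilon(I_0+I_1+I_A).$$

Testing $Sv=w+Av$ with $Kv/|p|^2$ and using (ii), we also obtain

$$I_0\le I_1+C\sqrt\varepsilon\,(I_0+I_1+I_A+I_w).$$

Hence $I_0\le CI_w$ for small $\varepsilon$. Finally, $I_w\le2\int|p|^{-2}e^{2\varphi}(\Delta u)^2+2\varepsilon^3I_0$. □

## 3 A Carleman weight with many poles

### 3.1 Construction

Put $\Lambda(u)=u/(1+u)^2$, so that $\Lambda(u)\asymp\min(u,1/u)$. Our building blocks are

$$\ell_{j,s}=\log\frac{(\varrho_j+s)\,\varrho_{j,s}}{(2+s)^2},\qquad s\ge0.$$

Such a block supplies strict convexity and a vertical gradient at distance about $s$ from $y_j$.

**Lemma 2** *Let $0<\varrho_j\le2$ and $\Lambda=\Lambda(s/\varrho_j)$. Then:*

(i) *$\ell_{j,s}\le0$ and $\partial_t\ell_{j,s}\ge\Lambda/\varrho_j$.*

(ii) *The trace of $\nabla^2\ell_{j,s}$ on every two-plane is at least $\Lambda\varrho_j^{-2}-Cr\varrho_j^{-1}$.*

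(iii) *For $i=1,2,3$, we have $|\partial^i\ell_{j,s}|\lesssim\Lambda\varrho_j^{-i}$ if $s>\varrho_j$, and $|\partial^i(\ell_{j,s}-2\log\varrho_j)|\lesssim\Lambda\varrho_j^{-i}$ if $s\le\varrho_j$.*

*Proof* Assertion (i) follows from $\varrho_{j,s}\le\varrho_j+s$ and $\partial_t\ell_{j,s}\ge(t+s)/\varrho_{j,s}^2$.

For (ii), apply

$$\nabla^2F(\varrho)=\frac{F'}\varrho\nabla^2(\varrho^2/2)+\Big(F''-\frac{F'}\varrho\Big)d\varrho\otimes d\varrho$$

to $\log(\varrho_j+s)$ and to $\log\varrho_{j,s}$. The bracket is negative, so by (7) each trace is at least $F''+F'/\varrho-Cr/\varrho_j$. The quantity $F''+F'/\varrho$ equals $\Lambda\varrho_j^{-2}$ in the first case and $0$ in the second.

For (iii), note that $|\partial^i\partial_s\ell_{j,s}|\lesssim\varrho_j^{1-i}(\varrho_j+s)^{-2}$, and that $\partial^i\ell_{j,s}\to0$ as $s\to\infty$. Integrate over $[s,\infty)$ or $[0,s]$. □

Let $m$ range over $1,2,4,8,\dots$. Let $X_{j,m}$ consist of the indices of the $\min(m,N)$ nodes nearest to $x_j$, including $j$, with ties broken arbitrarily. Define $u_{j,m}>0$ by

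$$u_{j,m}^{-3/2}=\frac1m\Big(k+\sum_{l\notin X_{j,m},\ d_{jl}\le3}d_{jl}^{-3/2}\Big).$$

For parameters $s_{j,m}\ge0$, to be fixed below, consider the measures on $[0,\infty)$

$$\omega_j=\delta_1+\sum_m m^{-1/3}\Big(\delta_{u_{j,m}}+\delta_{s_{j,m}}+\frac1m\sum_{l\in X_{j,m}}\delta_{d_{jl}}\Big).\tag{8}$$

Each has total mass less than $16$, and $\omega_j(\{0\})\ge1$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $B\ge1$, set

$$\psi=\psi_0+\sum_{j=1}^N\psi_j,\qquad\psi_0=Bke^t,\qquad\psi_j=\chi(\varrho_j)\int\ell_{j,s}\,d\omega_j(s),$$

$$\Theta_j=\int\Lambda(s/\varrho_j)\,d\omega_j(s)\le4,\qquad\kappa=k+\sum_j\chi(\varrho_j)\frac{\Theta_j}{\varrho_j^2},\qquad P=|\nabla\psi|.$$

At a point $y\in\Omega^*$ we further write

$$I=\{j:\varrho_j\le1\},\qquad W_\alpha=k+\sum_{j\in I}\varrho_j^{-\alpha},\qquad Q=W_{3/2}^{2/3}\ge1.$$

The nodes outside $I$ contribute $O(k)$ to the derivatives of $\psi$. Lemma 2 shows that $\partial_t\psi_j\ge0$, and the atom $\delta_1$ gives $\Theta_j\ge\varrho_j/4$ for $j\in I$. Thus

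$$\partial_t\psi\ge Bk+\sum_{j\in I}\frac{\Theta_j}{\varrho_j},\qquad\kappa\ge\frac{W_1}4,\qquad|\partial^i(\psi-\psi_0)|\lesssim W_i\quad(i=1,2,3).\tag{9}$$

**Lemma 3** *There is a constant $B$ such that, for all choices of the $s_{j,m}$, the trace of $\nabla^2\psi$ on any two-plane containing $\nabla\psi$ is at least $\kappa/2$.*

*Proof* By Lemma 2(ii), the trace is at least

$$\kappa-C_1k-C_1rW_1+Bk(\partial_t\psi/P)^2,$$

with $C_1$ independent of $B$. For small $r_0$, (9) gives $C_1rW_1\le\kappa/4$. This settles the case $\kappa\ge4C_1k$. Otherwise $W_1\le16C_1k$, so the gradient of $\psi$ along $M$ is $O(k)$, while $\partial_t\psi\ge Bk$. For large $B$, the last term is then at least $Bk/2\ge C_1k$. □

We fix this $B$. The remaining parameters are chosen to be the scales at which a cluster of $m$ nodes balances the gradient produced by all other terms. Put

$$\psi^{j,m}=\psi_0+\sum_{l\notin X_{j,m}}\psi_l,\qquad E_{j,m}=|\nabla\psi^{j,m}(y_j)|\ge Bk\ge1.$$

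We require

$$s_{j,m}=m/E_{j,m}.\tag{10}$$

For $m\ge N$ this simply says $s_{j,m}=m/(Bk)$. For the finitely many pairs with $m<N$, the right side of (10) defines a continuous map of the box $\prod_{j,m}[0,m]$ into itself. Brouwer's theorem provides a solution, which we fix.

### 3.2 Pointwise estimates

The central estimate is the following.

**Proposition 1** *On $\Omega^*$ we have $P\gtrsim Q$ and, almost everywhere, $G[\psi]\lesssim\kappa$.*

Fix $y\in\Omega^*$. For $j,l\in I$ put

$$f_j=(Q\varrho_j)^{3/2}\ge1,\qquad\pi_j=1/f_j,\qquad\pi_0=kQ^{-3/2},\qquad\hat d_{jl}=\frac{d_{jl}}{\varrho_j+\varrho_l},$$

$$\beta_j=\pi_0+\sum_{l\in I}\pi_l\hat d_{jl},\qquad\gamma_j=\beta_j+f_j^{1/3}\Theta_j.$$

Note that $\pi_0+\sum_I\pi_j=1$. A small value of $\beta_j$ means that, seen from $y$, a tight cluster around $x_j$ dominates.

**Lemma 4** *For $j\in I$, let $m$ be the power of two in $[6f_j,12f_j)$. Then*

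$$d_{jl}\ge2\varrho_j\quad\text{and}\quad\varrho_l\asymp d_{jl}\qquad\text{for all }l\notin X_{j,m}.\tag{11}$$

*Furthermore,*

$$P\gtrsim k+Q\sum_{j\in I}\pi_j\gamma_j,\qquad\kappa\gtrsim k+Q^{-1/2}\sum_{j\in I}\gamma_j\varrho_j^{-5/2}.\tag{12}$$

*Proof* If $d_{jl}<2\varrho_j$, then $\varrho_l<3.03\varrho_j$. At most $k$ such indices lie outside $I$, and none does unless $3.03\varrho_j>1$. Their total number is therefore at most $(3.03\varrho_j)^{3/2}W_{3/2}<6f_j$. So they all belong to $X_{j,m}$, and (11) follows.

By (11),

$$(\varrho_j/u_{j,m})^{3/2}\asymp\pi_0+\sum_{l\in I\setminus X_{j,m}}\pi_l\le1,$$

so $\Lambda(u_{j,m}/\varrho_j)$ is at least a constant times this sum. For $l\in I$ with $\varrho_l\ge\varrho_j$, we have

$$\Lambda(d_{jl}/\varrho_j)\gtrsim\hat d_{jl}\,\varrho_j/\varrho_l\ge f_j\pi_l\hat d_{jl}.$$

The $m$-th term of (8) consequently yields

$$f_j^{1/3}\Theta_j\gtrsim\pi_0+\sum_{l\in I,\ \varrho_l\ge\varrho_j}\pi_l\hat d_{jl}.$$

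Assigning each pair of indices to the one with the smaller $\varrho$, we deduce

$$\sum_I\pi_j\beta_j\varrho_j^{-i}\lesssim\sum_I\pi_jf_j^{1/3}\Theta_j\varrho_j^{-i},\qquad i=0,1.$$

Since $\Theta_j/\varrho_j=Q\pi_jf_j^{1/3}\Theta_j$, (12) follows from (9) and the definition of $\kappa$. □

*Proof of Proposition 1* By (9),

$$G[\psi]\lesssim W_3/P+W_2^2/P^2.\tag{13}$$

From $\varrho_j^{-1}\le Q$ and the Cauchy–Schwarz inequality,

$$W_2\le Q^2,\qquad W_3/Q+W_2^2/Q^2\le2Q^{-1/2}W_{5/2}.\tag{14}$$

These bounds remain true, with the same $Q$, if the sums $W_\alpha$ are restricted to a subset of $I$.

Let $\gamma$ be the minimum of $1$ and the numbers $\gamma_j$. Since $k\ge Q\pi_0$, (12) gives $P\gtrsim\gamma Q$ and $\kappa\gtrsim\gamma Q^{-1/2}W_{5/2}$. By (13) and (14), the proposition follows if $\gamma$ exceeds any fixed positive constant. We may thus assume that $\gamma=\gamma_a$ for some $a\in I$, and that $\gamma$ is as small as needed below.

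*Step 1: the dominant cluster.* Write $\varrho=\varrho_a(y)$ and $f=f_a$, and take $m\asymp f$ as in Lemma 4. Note that $Q\le f/\varrho$ and $\varrho\le4\Theta_a\le4\gamma$. Put

$$\mathcal C=\{l:d_{al}\le\varrho/2\}\subset I\cap X_{a,m},\qquad W'_\alpha=k+\sum_{l\in I\setminus\mathcal C}\varrho_l^{-\alpha},$$

$$T=\sum_{l\in\mathcal C}\Theta_l,\qquad\vartheta=\gamma+T/f.$$

If $l\in I$ and $d_{al}>\varrho/4$, then $\hat d_{al}\gtrsim1$. As $\beta_a\le\gamma$, these indices and the index $0$ have total $\pi$-mass $O(\gamma)$. The indices with $d_{al}\le\varrho/4$ therefore have mass at least $1/2$. Since $\varrho_l\asymp\varrho$ on $\mathcal C$, it follows that

$$\#\mathcal C\asymp f,\qquad\vartheta\lesssim1,\qquad W'_{3/2}\lesssim\gamma Q^{3/2}=\gamma f\varrho^{-3/2}.\tag{15}$$

If $l\in I\setminus\mathcal C$ and $d_{al'}\le\varrho/4$, then $\hat d_{ll'}\gtrsim1$. Hence $\beta_l\gtrsim1$ on $I\setminus\mathcal C$. We apply (12) separately to $I\setminus\mathcal C$ and to $\mathcal C$, and use (14) and $\kappa\gtrsim T\varrho^{-2}$. This gives

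$$\kappa\gtrsim Q^{-1/2}W'_{5/2}\gtrsim W_3'/Q+(W_2'/Q)^2,\qquad\kappa\gtrsim\vartheta\varrho^{-2}.\tag{16}$$

*Step 2: comparison with a single pole.* We work in the chart chosen for $x_a$. Define the number $F=2\sum_{l\in\mathcal C}\omega_l([0,\varrho_l(y)])\asymp f$ and the function $\zeta=\psi-F\log\varrho_a$.

For $l\in\mathcal C$, (6) shows that $\partial^i(\varrho_l^2-\varrho_a^2)=O((\hat d_{al}+\varrho)\varrho^{2-i})$ at $y$, for $0\le i\le3$. Hence $\partial^i\log(\varrho_l/\varrho_a)=O((\hat d_{al}+\varrho)\varrho^{-i})$. Moreover, $\sum_{\mathcal C}(\hat d_{al}+\varrho)\lesssim\gamma f$. Lemma 2(iii) now gives, at $y$ and for $i=1,2,3$,

$$\Big|\partial^i\Big(\sum_{l\in\mathcal C}\psi_l-F\log\varrho_a\Big)\Big|\lesssim\vartheta f\varrho^{-i},\qquad|\partial^i\zeta|\lesssim\vartheta f\varrho^{-i}+W_i'.\tag{17}$$

For the first derivatives we need the more precise formula

$$\partial\zeta(y)=\partial\psi^{a,m}(y_a)+O(\vartheta f/\varrho).\tag{18}$$

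The cluster is covered by (17). Three groups of terms remain.

- The indices $l\in X_{a,m}\setminus\mathcal C$ with $\varrho_l\le\varrho$ contribute at most $C\sum\varrho_l^{-1}\le C\varrho^{1/2}W'_{3/2}\lesssim\gamma f/\varrho$.
- For $l\in X_{a,m}\setminus\mathcal C$ with $\varrho_l>\varrho$, we have $\varrho/\varrho_l\lesssim\Lambda(d_{al}/\varrho)$. By (8), these indices contribute at most $Cm^{4/3}\Theta_a/\varrho\lesssim\gamma f/\varrho$.
- For $l\notin X_{a,m}$, (11) gives $\varrho_l\gtrsim\varrho_l(y)\gtrsim\varrho$ on the segment from $y_a$ to $y$. On this segment $|\partial^2\psi^{a,m}|\lesssim\varrho^{-1/2}W'_{3/2}\lesssim\gamma f\varrho^{-2}$, so $\partial\psi^{a,m}$ varies by $O(\gamma f/\varrho)$.

This proves (18).

*Step 3: the fixed point excludes cancellation.* By (8) and (10),

$$\Lambda\Big(\frac m{\varrho E_{a,m}}\Big)\le m^{1/3}\Theta_a\lesssim\gamma.$$

So either $E_{a,m}\gtrsim f/(\gamma\varrho)$ or $E_{a,m}\lesssim\gamma f/\varrho$.

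In the first case, (18) yields $P\gtrsim f/(\gamma\varrho)\ge Q$ for small $\gamma$. Since $W_i\lesssim f\varrho^{-i}+W_i'$, (13) and (16) give

$$G[\psi]\lesssim\gamma\varrho^{-2}+W_3'/Q+(W_2'/Q)^2\lesssim\kappa.$$

In the second case, put $z_i=\varrho^i|\partial^i\zeta(y)|/f$. By (18), $z_1\lesssim\vartheta$, and hence $f/\varrho\lesssim P+(T+\gamma f)/\varrho$. But $T/\varrho\lesssim P$ by (9), so $P\gtrsim f/\varrho\ge Q$ for small $\gamma$. Write

$$G[\psi]=P^{-3}|\mathcal T[\psi]|,\qquad\mathcal T[\psi]=|\nabla\psi|^2\,\nabla\Delta'\psi-\Delta'\psi\,\nabla|\nabla\psi|^2.$$

The expression $\mathcal T$ is a cubic form in the derivatives of $\psi$, with bounded coefficients. The three factors of each monomial have orders $(1,2,2)$ or $(1,1,i)$ with $i\le3$.

The functions $\varrho_a^2|\nabla\log\varrho_a|^2$ and $\varrho_a^2\Delta'\log\varrho_a$ become constant if we freeze $g$ at $x_a$ and drop the first-order part of $\Delta'$. Their gradients are therefore bounded, and

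$$|\mathcal T[F\log\varrho_a]|\lesssim f^3\varrho^{-4}\lesssim\gamma f^3\varrho^{-5}.$$

Expanding $\mathcal T[F\log\varrho_a+\zeta]$ and using $z_1\lesssim\vartheta\lesssim1$ and (17), we find

$$G[\psi]\lesssim\varrho^{-2}(\gamma+z_1+z_2+z_2^2+z_3)\lesssim\frac\vartheta{\varrho^2}+\frac{W_2'}f+\Big(\frac{W_2'}Q\Big)^2+\frac{W_3'}Q.$$

All terms but the second are $O(\kappa)$ by (16). For the second, (15) and (16) give

$$W_2'/f\le(W'_{3/2}W'_{5/2})^{1/2}/f\lesssim(\gamma\kappa)^{1/2}Q/f\le(\gamma\kappa)^{1/2}/\varrho\lesssim\kappa.\qquad\square$$

## 4 The doubling inequality

**Theorem 1** *In the setting of Section 2.1, there is a constant $C_*$ such that every measure $\nu$ on a $(k,r)$-sparse set satisfies*

$$\|e^{-s\sqrt{\mathcal D}}\nu\|\le(t/s)^{C_*k}\,\|e^{-t\sqrt{\mathcal D}}\nu\|,\qquad0<s\le t\le r.$$

*Proof* First let $r\le r_0$, and rescale as in Section 2.2. We apply Lemma 1 with $\varphi=\tau\psi$ and $K=\tau\kappa/2$. Condition (i) is Lemma 3. By (9), (14) and Proposition 1,

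$$\kappa+|\Delta'\psi|\lesssim W_2\lesssim P^2,\qquad|\nabla\log P|\lesssim W_2/P\lesssim P.$$

Differentiating the definition of $\kappa$ gives $|\nabla\kappa|\lesssim Q\kappa\lesssim P\kappa$. Finally,

$$G[\varphi]=G[\psi]\lesssim K/\tau,\qquad|\Delta\varphi-\Delta'\varphi|\lesssim r\tau W_1\lesssim rK.$$

Thus (ii) and (iii) hold for a large constant $\tau>d+2$ and small $r_0$.

Let $U(\cdot,t)=e^{-t\sqrt{\mathcal D}}\nu$, so that $\Delta U=0$ for $t>0$. Subordination and (5) give $|U|\le C_{\nu,r}\sum_jt\varrho_j^{-d-1}$. Hence $U$ vanishes continuously at $t=0$ away from the poles, and its odd reflection solves the same equation there. By interior regularity [4, Chapter 8], $U\in H^2_{\mathrm{loc}}(\Omega^*)$, and $|U|+\varrho_j|\nabla U|\le C_{\nu,r}\varrho_j^{-d}$ near $y_j$.

Apply Lemma 1 to

$$u=\chi(t-4)\,U\prod_j\big(1-\chi(\varrho_j/\eta)\big),$$

where $\chi=1$ on $(-\infty,0]$. Since $\omega_j(\{0\})\ge1$ and $\ell_{j,s}\le0$, the weight $e^\varphi$ vanishes at $y_j$ to order at least $2\tau$. The errors caused by the cutoffs at the poles therefore disappear as $\eta\to0$. For $t\ge2$ we have $\varphi=\tau Bke^t$, $K\ge1$ and $|p|\ge1$. Consequently,

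$$\|U(3)\|^2\le\int_2^3\|U(t)\|^2dt\le e^{Ck}\int_5^6\big(\|U\|^2+\|\partial_tU\|^2\big)dt\le2e^{Ck}\|U(4)\|^2.$$

The function $\log\|U(t)\|$ is convex, so its derivative at $t=4$ is at least $-Ck$. We undo the rescaling and note that $X$ is $(k,t)$-sparse for every $t\le r$. This gives

$$-\frac d{dt}\log\|e^{-t\sqrt{\mathcal D}}\nu\|\le\frac{Ck}t,\qquad0<t\le\min(r,r_0).$$

By convexity and $r\le\operatorname{diam}M$, the bound persists for $r_0<t\le r$ with a larger constant. Integration completes the proof. □

## 5 Truncation of the kernel

### 5.1 Interpolation and stability

Let $\mathcal H_r=e^{-r\sqrt{\mathcal D}}L^2$, with norm $\|f\|_{\mathcal H_r}=\|e^{r\sqrt{\mathcal D}}f\|$. Put $C_0=2(C_*+1)$.

**Theorem 2** *In the setting of Section 2.1, let $X$ be $(k,r)$-sparse with $N\ge2$, and let $R\ge C_0k/r$.*

(i) *The space $\Sigma_R$ interpolates arbitrary data on $X$. In particular, this holds for every set of $N$ points if $R\ge C_0N/\operatorname{diam}M$.*

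(ii) *Every $f\in\mathcal H_r$ has an interpolant $f_R\in\Sigma_R$ with $\|f-f_R\|_{\mathcal H_r}\le3\operatorname{dist}_{\mathcal H_r}(f,\Sigma_R)$.*

(iii) *If $R=b^L$ with $L\in\mathbb N$, the interpolation matrix of the kernel (1) satisfies*

$$\lambda_{\min}\big(K^{(\sigma,L)}_{X,X}\big)\ge c\,R^{-2\sigma}\Big(\frac Rk\Big)^d\min\Big\{1,\frac{c\,q_XR}k\Big\}^{2C_*k},$$

*where $c$ may also depend on $w_\sigma$.*

*Proof* Let $\nu=\sum a_j\delta_{x_j}$ and $U(t)=e^{-t\sqrt{\mathcal D}}\nu$. For $C_0k/R\le t\le r$, Theorem 1 gives

$$\|(1-\Pi_R)U(t)\|\le e^{-Rt/2}\|U(t/2)\|\le e^{-(C_*+1)k}2^{C_*k}\|U(t)\|\le\tfrac12\|U(t)\|.$$

Therefore

$$\|U(t)\|\le2\|\Pi_RU(t)\|\le2\|\Pi_R\nu\|.\tag{19}$$

By (5) and a packing argument, there is $c_1>0$ such that, for $s\le c_1q_X$, each off-diagonal row sum of $(p_{2s^2}(x_j,x_l))$ is at most half the diagonal entry. Since $e^{-u}\ge e^{-1/4}e^{-u^2}$, for such $s$ we get

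$$\|U(s)\|^2\gtrsim\|e^{-s^2\mathcal D}\nu\|^2\gtrsim s^{-d}|a|^2.$$

Take $t=C_0k/R$ and $s=\min(t,c_1q_X)$. Theorem 1 and (19) yield

$$\|\Pi_R\nu\|^2\gtrsim t^{-d}(s/t)^{2C_*k}|a|^2.$$

Thus $a\mapsto\Pi_R\nu$ is injective. Its adjoint is the restriction $\Sigma_R\to\mathbb R^X$, which proves (i). Assertion (iii) follows from $a^TK^{(\sigma,L)}_{X,X}a\gtrsim R^{-2\sigma}\|\Pi_R\nu\|^2$.

For (ii), put $\tilde f=f-\Pi_Rf$. By (19), $|\nu(\tilde f)|\le2\|\tilde f\|_{\mathcal H_r}\|\Pi_RU(r)\|$ for all $a$. The Riesz representation theorem gives $v\in\Sigma_R$ with $\|v\|\le2\|\tilde f\|_{\mathcal H_r}$ and $\nu(\tilde f)=\nu(e^{-r\sqrt{\mathcal D}}v)$ for all $a$. Take $f_R=\Pi_Rf+e^{-r\sqrt{\mathcal D}}v$. □

Applying (i) to the union of two supports gives an identifiability result.

**Corollary 1** *Two signed measures with at most $N$ atoms each are equal if their Fourier coefficients agree for all $\lambda_i\le2C_0N/\operatorname{diam}M$.*

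*Remark 1* Theorem 1 and parts (i) and (ii) of Theorem 2 also hold on smooth compact Riemannian manifolds with boundary, including smooth bounded domains in $\mathbb R^d$. One may impose Neumann conditions, or Dirichlet conditions with interior nodes. Indeed, the double of the manifold has a Lipschitz metric, and the doubled node set is $(2k,r)$-sparse. It remains to extend $\nu$ evenly or oddly.

### 5.2 Sharpness

The order of the bandwidth in Theorem 2 cannot be lowered.

**Proposition 2** *Let $M=\mathbb R^d/2\pi\mathbb Z^d$. For even $N$, there are $N$ points on which $\Sigma_R$ fails to interpolate whenever $R<N/2$. For $k\ge2$ and $r\le1$, there is a $(k,r)$-sparse set on which it fails whenever $R<k/r$.*

*Proof* Let $x_j=(j\pi/n,0,\dots,0)$ for $1\le j\le2n$. The measure $\sum(-1)^j\delta_{x_j}$ annihilates $\Sigma_R$ for $R<n$. Take $n=N/2$ for the first claim and $n=\lfloor\pi k/(2r)\rfloor\ge k/r$ for the second. □

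Nor do the assumptions of [5] suffice for Theorem 2. Let $T_n$ flip the $n$-th digit of $w\in\{0,1\}^{\mathbb N}$, and let

$$J_n=\{i3^{-n}:0<i<3^n,\ 3\nmid i\}.$$

The Laakso space is the quotient of $[0,1]\times\{0,1\}^{\mathbb N}$ by the relations $(x,w)\sim(x,T_nw)$ for $x\in J_n$, $n\ge1$. It carries the length metric induced by $|dx|$ and the product of Lebesgue and Bernoulli measure. It is Ahlfors regular and supports a Poincaré inequality [10]. By [17], the operator associated with $\int|\partial_xf|^2d\mu$ has the heat kernel bounds required in [5]. Its spectrum was studied in [16], and we need only the following simple feature of it.

**Proposition 3** *On this space there are two-point sets $X$ with arbitrarily small $q_X$ on which $\Sigma_R$ fails to interpolate for all $R<2/q_X$.*

*Proof* The map $T_n$ preserves measure and energy. For $f\in\Sigma_R$, the continuous function $v=f-f\circ T_n$ thus lies in $\Sigma_R$, and it vanishes for $x\in J_n$. Every point of $[0,1]$ is within $3^{-n}$ of $J_n$, so

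$$\|v\|\le3^{-n}\|\partial_xv\|\le3^{-n}R\|v\|.$$

Hence $v=0$ if $R<3^n$. In this case $\Sigma_R$ does not distinguish $(0,w)$ from $(0,T_nw)$, and these points are at distance $2\cdot3^{-n}$. □

## 6 Concluding remarks

The coupling (2) has the optimal order under Gaussian heat kernel bounds alone, by Proposition 3. On compact manifolds, the level $L=\log_bN+O(1)$ works for all sets of $N$ nodes at once, by Theorem 2. Close nodes then affect only the conditioning of the interpolation matrix.

We have not optimized $C_*$, and Proposition 2 does not assert that bandwidth of order $N$ is needed for every metric. Lipschitz regularity enters when the errors $rW_1$ are absorbed by $\kappa$. We do not know whether a linear bound holds for Hölder continuous coefficients.

## References

1. D. Batenkov, L. Demanet, G. Goldman and Y. Yomdin, *Conditioning of partial nonuniform Fourier matrices with clustered nodes*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 199–220.
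2. P. Bérard and B. Helffer, *Sturm's theorem on zeros of linear combinations of eigenfunctions*, Expo. Math., 38 (2020), pp. 27–50.
3. H. Donnelly and C. Fefferman, *Nodal sets for eigenfunctions of the Laplacian on surfaces*, J. Amer. Math. Soc., 3 (1990), pp. 333–353.
4. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
5. M. Griebel, C. Rieger and B. Zwicknagl, *Regularized kernel based reconstruction in generalized Besov spaces*, Found. Comput. Math., 18 (2018), pp. 459–508. Numbering follows the Bonn preprint.
6. F. R. Harvey and H. B. Lawson, *p-convexity, p-plurisubharmonicity and the Levi problem*, Indiana Univ. Math. J., 62 (2013), pp. 149–169.
7. L. Hörmander, *Linear Partial Differential Operators*, Springer, 1963.
8. H. Koch and D. Tataru, *Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients*, Comm. Pure Appl. Math., 54 (2001), pp. 339–360.
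9. S. Kunis, H. M. Möller and U. von der Ohe, *Prony's method on the sphere*, arXiv:1603.02020.
10. T. J. Laakso, *Ahlfors Q-regular spaces with arbitrary Q > 1 admitting weak Poincaré inequality*, Geom. Funct. Anal., 10 (2000), pp. 111–123.
11. G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations, 20 (1995), pp. 335–356.
12. F. J. Narcowich and J. D. Ward, *Scattered-data interpolation on $\mathbb R^n$: Error estimates for radial basis and band-limited functions*, SIAM J. Math. Anal., 36 (2004), pp. 284–300.
13. F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J., 5 (1994), pp. 663–717.
14. J. Ortega-Cerdà and B. Pridhnani, *Beurling–Landau's density on compact manifolds*, arXiv:1105.2501.
15. J. W. Portegies, *Embeddings of Riemannian manifolds with heat kernels and eigenfunctions*, Comm. Pure Appl. Math., 69 (2016), pp. 478–518.
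16. K. Romeo and B. Steinhurst, *Eigenmodes of the Laplacian on some Laakso spaces*, Complex Var. Elliptic Equ., 54 (2009), pp. 623–637.
17. K.-T. Sturm, *Analysis on local Dirichlet spaces. III. The parabolic Harnack inequality*, J. Math. Pures Appl., 75 (1996), pp. 273–297.
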